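# The Limits of Edge Cutting in Bayesian Active Learning with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The EC² algorithm of Golovin, Krause and Ray selects noisy tests greedily until the best decision is certain. We ask how far its guarantees can be improved. We first determine its worst-case approximation ratio up to an additive constant. The ratio is $\frac34\log_2(1/p_{\min})\pm O(1)$, where $p_{\min}$ is the smallest prior probability. We then show that the guarantee must depend on the size of the noise support, even if tests have unit cost, the prior is uniform, and answers are flipped independently at a fixed rate. At every rate below $1/2$, EC² can need $\Omega(N)$ of the $N$ tests when $O(1)$ suffice, with a constant number of hypotheses. Finally, under the same noise, both EC² and greedy information gain can lose a factor $\Omega(\sqrt{n/\log n})$ on $n$ hypotheses, even when the final decision is correct with high probability.

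## 1 Introduction

If a physician orders tests one at a time by a greedy rule, how much more can the diagnosis cost than under the best plan? Does the answer change when each result is occasionally wrong? Golovin, Krause and Ray [8] approached these questions through *Equivalence Class Determination* (ECD), in which one must find the class of an unknown hypothesis. They model noise by treating each possible vector of test outcomes as a hypothesis, and grouping the vectors by the decision they lead to. For their greedy algorithm EC² they state an approximation ratio of $2\ln(1/p_{\min})+1$. For unit costs, $n$ original hypotheses and a noise variable $\Theta$, they state a ratio of $O(\log n+\log|\mathrm{supp}\,\Theta|)$, using a modified prior.

The first bound was derived from a theorem on adaptive submodular cover [7]. Nan and Saligrama [13] found a gap in its proof, and Harris and Nagarajan [9] gave a counterexample to the general statement. The best replacement we know of in terms of $p_{\min}$ alone, due to Al-Thani, Cui and Nagarajan [1], gives EC² a ratio of $8\ln(1/p_{\min})+4$. The analysis of Esfandiari et al. [6] has a smaller coefficient, but also depends on the number of tests and their costs. The lower bound inherited from greedy set cover has leading term $\ln(1/p_{\min})$. A different algorithm achieves a ratio logarithmic in the number of ECD hypotheses [4].

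When $N$ tests are corrupted independently, there are $2^N$ outcome vectors, so none of these bounds is better than running every test. Later work on independent noise changes the goal to gathering information [2] or reaching a given error probability [3], or assumes that the hypothesis can always be identified [10]. Chen, Hassani and Krause [3] observed that a Bayesian variant of EC² can prefer a fair coin to a noiseless test. That example relies on unequal noise rates. It leaves open whether EC² is near-optimal when all tests are equally noisy.

In this paper we show that the correct coefficient of $\ln(1/p_{\min})$ is $3/(4\ln 2)=1.082\ldots$, which improves both the lower and the upper bound. We then show that EC² is not near-optimal under independent noise of a fixed rate: its worst-case ratio is $\Theta(N)$. Our last construction gives a polynomial lower bound for a different reason, and it also applies to information gain. The bad example for information gain in [8] uses a hidden bit shared by many tests, whereas ours needs only independent flips.

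## 2 Edge Cutting in the Noiseless and Noisy Cases

An ECD instance has a finite set of hypotheses, partitioned into classes $\mathcal H_1,\mathcal H_2,\ldots$, and a prior $P$ with smallest value $p_{\min}>0$. Test $t$ costs $c(t)>0$ and reveals $h(t)$, where $h\sim P$ is the true hypothesis. The *version space* $V$ is the set of hypotheses consistent with the observations. A policy must continue until $V$ lies in one class, in which case we call $V$ *terminal*. We assume that running all tests achieves this. We write $c(\pi)$ for the expected cost of a policy $\pi$, and $\pi^*$ for an optimal policy.

**The EC² algorithm.** Join every two hypotheses $h',h''$ in different classes by an edge of weight $P(h')P(h'')$. Let $R(V)$ be the total weight of the edges inside $V$. If test $t$ splits $V$ into nonempty parts $V_x$, put $q_x=P(V_x)/P(V)$ and
$$\Delta(t\mid V)=R(V)-\sum_x q_xR(V_x),\qquad \Gamma(t)=\Delta(t\mid V)/R(V).$$
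The policy $\pi_{EC}$ runs a test maximizing $\Gamma(t)/c(t)$. Our results hold however it breaks ties.

The gain $\Gamma$ has a useful interpretation. Draw $h\sim P(\cdot\mid V)$, and independently draw an edge $\{h',h''\}$ inside $V$ with probability proportional to its weight. Then
$$\Gamma(t)=\Pr[\,h(t),h'(t),h''(t)\text{ are not all equal}\,].\tag{2.1}$$

We use one result of [8], the adaptive submodularity of edge cutting. It is unaffected by the gap mentioned above. It is proved there for rational priors, and extends to all priors by continuity.

**Theorem 1** (Proposition 2 of [8]). *If further observations reduce $V$ to $V'$, then $\Delta(t\mid V')\le\Delta(t\mid V)$ for every test $t$.*

**Independent noise.** Fix $\varepsilon\in(0,1/2)$ and put $\Lambda=(1-\varepsilon)/\varepsilon$. An *$\varepsilon$-noisy instance* has $N$ binary tests of unit cost. We identify each hypothesis with the set of tests on which it predicts 1. The outcome $X_t$ is the true hypothesis's prediction, flipped independently with probability $\varepsilon$. Repeating a test gives the same outcome.

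Let $P_0$ be the law of $N$ independent Bernoulli($\varepsilon$) bits. Then
$$P(x\mid h)=P_0(x)\,\Lambda^{S_h(x)},\qquad S_h(x)=\sum_{t\in h}(2x_t-1).\tag{2.2}$$
As in [8, §4] with the 0–1 loss, the goal is to determine $W(X)$, the maximum a posteriori (MAP) hypothesis given all outcomes. Ties in $W$ go to the hypothesis listed first. This is the ECD instance on $\{0,1\}^N$ whose prior is the law of $X$ and whose classes are the level sets of $W$. We run EC² on that instance. The information gain policy $\pi_{IG}$ instead maximizes the mutual information between $X_t$ and $W$, given the observations.

## 3 The Exact Approximation Ratio of the EC² Algorithm

**An extremal example.** Take the uniform prior on $\{0,1\}^{k+1}$, let each test reveal one bit, and let the class be the first bit. The first test costs 1 and the others cost $c<3/4$.

By (2.1), the first test has gain 1. Every other unused test has gain $3/4$, the probability that three fair coins are not all equal. So EC² pays $1+kc$, while the optimal policy pays 1. Since $p_{\min}=2^{-k-1}$, the ratio tends to $\frac34\log_2(1/p_{\min})+\frac14$ as $c\to3/4$.

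This example exploits the preference for coins noted in [3]. Our first result is that, up to an additive constant, no choice of prior, costs, classes or multiway tests is worse.

**Theorem 2.** *For $0<p\le1/2$, let $\mathrm{ratio}(p)$ be the supremum of $c(\pi_{EC})/c(\pi^*)$ over ECD instances with at least two classes and $p_{\min}\ge p$. Then*
$$\tfrac34\log_2(1/p)-\tfrac12\ \le\ \mathrm{ratio}(p)\ \le\ \tfrac34\log_2(1/p)+147 .$$

The lower bound is the example with $k+1=\lfloor\log_2(1/p)\rfloor$. We prove the upper bound in Appendix A, without optimizing the additive constant. It implies the bound stated in [8] for all sufficiently small $p_{\min}$.

**Why coins are the worst case.** The edge weight can fall from a constant to $p_{\min}^2$, which is the source of the factor 2 in [8]. We measure progress instead by the *impurity*
$$I(V)=\frac{2R(V)}{P(V)}=P(V)-\sum_i\frac{P(V\cap\mathcal H_i)^2}{P(V)}\ \le\ 1 .$$
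If $V$ is not terminal, its smallest positive class mass $a$ satisfies $R(V)\ge aP(V)/2$. Hence $I(V)\ge p_{\min}$. For a given test, put $s_x=I(V_x)/I(V)$. Then
$$\Gamma=1-\sum_xq_x^2s_x,\qquad \sum_xs_x\le1,\tag{3.1}$$
where the inequality is Cauchy–Schwarz applied to each class.

We show that (3.1) forces $\Gamma\le\frac34\sum_xq_x\log_2(1/s_x)$, with equality for a fair coin. This alone is not enough, because the outcomes that make little progress may be those on which $\pi^*$ is expensive. We pay for that correlation with a second potential, whose initial value is $O(c(\pi^*))$.

## 4 Independent Noise and the Failure of Greedy Selection

Under independent noise, a test that is irrelevant to the decision still has gain about $3\varepsilon(1-\varepsilon)$. Now suppose that the decision is the OR of many tests, each returning 1 with probability about $\varepsilon$. One end of every edge is 0 on all these tests, so each has gain only about $1-(1-\varepsilon)^2$. For every $\varepsilon<1/2$, this is smaller than the gain of an irrelevant test. In Appendix B we show that a MAP decision can take this form.

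**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are constants $m,n_0$ with the following property. For all $n\ge n_0$ and $N\ge n-2+2m$, there are two $\varepsilon$-noisy instances with $n$ hypotheses, $N$ tests and $c(\pi^*)\le2m+1/\varepsilon$, such that:*

*(a) In the first, the prior is uniform and $c(\pi_{EC})\ge\varepsilon^m(N-2m)$.*

*(b) In the second, all prior probabilities are within a factor $\Lambda^m$ of each other, and EC² always runs at least $N-m$ tests.*

Here $\log_2|\mathrm{supp}\,\Theta|=N$, so that term of the guarantee in [8] is tight up to a constant factor, even for constant $n$. The modified prior of Kosaraju et al. [12] does not remove the problem. In the form used in [7], it raises probabilities below $4^{-N}$ to that value, and for $\varepsilon\ge1/4$ there are none.

**A second obstruction.** One might blame Theorem 3 on the credit that EC² gives to pure noise, or on hypotheses that are too close to tell apart. The next result shows that a polynomial gap arises for a separate reason.

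**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ and infinitely many $n$, there is an $\varepsilon$-noisy instance with $n+1$ hypotheses and $\mathrm{poly}(n)$ tests on which*
$$\min\{c(\pi_{EC}),\,c(\pi_{IG})\}=\Omega\big(\sqrt{n/\log n}\big)\,c(\pi^*).$$
*Every hypothesis has prior probability at least $n^{-5}$, and $W$ is the true hypothesis with probability at least $1-n^{-3}$.*

Without noise, Theorem 2 would give EC² a ratio of $O(\log n)$ on the same hypotheses and prior.

The proof is in Appendix C. One hypothesis carries most of the prior, and the task is to certify that no rival overtakes it. Both policies then behave like greedy set cover, with each rival weighted by its chance of overtaking. Geometrically decreasing weights are a classical way to mislead a greedy rule [11, 5]. In our instance the rivals have equal priors, and the noise creates the geometric weights.

## 5 Conclusions

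The coefficient in the general guarantee for EC² can be lowered to $3/(4\ln2)$ and no further. Its logarithmic dependence on the noise support is unavoidable, even for independent flips at a fixed rate. These results concern exact determination of the decision, as in [8], so they do not conflict with the guarantees for other goals in [2, 3]. We leave open the exact coefficient for unit costs, and whether the exponent $1/2$ in Theorem 4 is optimal for information gain.

## A Additional Proofs

Put $\lambda(s)=\min\{3,\frac34\log_2(1/s)\}$, with $\lambda(0)=3$, and write $a_+=\max(a,0)$. The first lemma bounds the gain of a test by its progress, even when the outcomes are reweighted.

**Lemma 5.** *Let $q,\tilde q$ be probability vectors with all $q_x>0$. Let $s_x\ge0$ satisfy $\sum_xs_x\le1$, and put $\Gamma=1-\sum_xq_x^2s_x$. Then*
$$\Gamma\le\sum_x\tilde q_x\lambda(s_x)+27\sum_x\frac{(q_x-\tilde q_x)_+^2}{q_x}.$$

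*Proof.* Put $e_x=(1-2s_x)_+$. We will find numbers $\delta_x\le\lambda(s_x)$ and $\delta_*$ such that
$$0\le\delta_x-\delta_*\le3e_x,\qquad \sum_xq_x\delta_x-\Gamma\ge\frac1{12}\sum_xq_xe_x^2.\tag{A.1}$$
This suffices, because $q$ and $\tilde q$ have the same sum, so by AM–GM
$$\sum_x(q_x-\tilde q_x)\delta_x\le\sum_x3e_x(q_x-\tilde q_x)_+\le\frac1{12}\sum_xq_xe_x^2+27\sum_x\frac{(q_x-\tilde q_x)_+^2}{q_x}.$$

Let $\kappa=3/(4\ln2)=1+\eta$, and note that $0<\eta<1/12$. For $s_x\le1/2$, the series for $-\ln(1-e_x)$ gives
$$\lambda(s_x)\ge\tfrac34+\kappa e_x+\tfrac\kappa2e_x^2,\tag{A.2}$$
since the right side is also below 3.

*Case 1: all $s_x\le1/2$.* Take $\delta_x=\frac34+e_x$ and $\delta_*=\frac34$. From $q_x^2\ge q_x-\frac14$ we get
$$\Gamma\le\tfrac54-\sum_xq_xs_x=\tfrac34+\tfrac12\sum_xq_xe_x .$$
Since $e_x\le1$, (A.1) follows.

*Case 2: $s_1=(1+\sigma)/2$ with $0<\sigma\le1$.* Write $q_1=(1+z)/2$, $Q=1-q_1$ and $S=1-s_1$. For $x\ne1$ we have $e_x-\sigma=2(S-s_x)\ge0$. The inequality $q_x^2\ge2Qq_x-Q^2$ gives
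$$\sum_{x\ne1}q_x^2s_x\ge Q^2S-Q\sum_{x\ne1}q_x(e_x-\sigma).$$
Also $q_1^2s_1+Q^2S=(1+z^2+2z\sigma)/4$. Therefore
$$\Gamma\le\frac34-\frac{z^2}4-\frac{z\sigma}2+\sum_{x\ne1}q_x(e_x-\sigma).\tag{A.3}$$

For $x\ne1$, let $\delta_x$ be the right side of (A.2). Let
$$\delta_*=\delta_1=\tfrac34-\kappa\sigma+\beta\sigma^2,\qquad\beta=\tfrac14+\eta+\tfrac32\eta(1-\sigma).$$
As a cubic in $\sigma$, $\delta_1$ matches the value and derivative of $\lambda(s_1)=\frac34-\kappa\ln(1+\sigma)$ at 0 and at 1. The latter function has positive fourth derivative, so the Hermite remainder formula gives $\delta_1\le\lambda(s_1)$. For $x\ne1$ we have $\delta_1\le\frac34\le\delta_x$ and $\delta_x-\delta_1\le\frac52\kappa e_x\le3e_x$.

Since $\frac\kappa2-\beta\ge\frac14-2\eta>\frac1{12}$, we have $\frac\kappa2e_x^2\ge\beta\sigma^2+\frac1{12}e_x^2$ for $x\ne1$. Hence
$$\sum_xq_x\delta_x\ge\frac34-\kappa z\sigma+\beta\sigma^2+\kappa\sum_{x\ne1}q_x(e_x-\sigma)+\frac1{12}\sum_xq_xe_x^2 .$$
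Subtract (A.3) and put $d=z-\sigma$. To obtain (A.1), it remains to show that
$$\beta\sigma^2-\kappa z\sigma+\frac{z^2}4+\frac{z\sigma}2=\frac{d^2}4-\eta\sigma d+\frac32\eta\sigma^2(1-\sigma)$$
is nonnegative. This holds because $d\le1-\sigma$, $\eta<\frac12$, and
$$\eta\sigma d=\eta\sigma^2d+\eta\sigma(1-\sigma)d\le\eta\sigma^2(1-\sigma)+\frac{d^2}4+\eta^2\sigma^2(1-\sigma)^2.\qquad\blacksquare$$

Let $C$ be the total cost that $\pi^*$ pays on the true hypothesis. The next lemma uses a truncation argument as in [1, Lemma 2.6].

**Lemma 6.** *Suppose EC² selects $t$ at a nonterminal $V$. Put $\gamma=c(t)/\Gamma(t)$, $u(y)=\Pr[C>y\mid V]$ and $F(y)=\int_0^yu$. Then $F(y)\ge\gamma(1-u(y))$ for all $y\ge0$.*

*Proof.* Draw $h\sim P(\cdot\mid V)$ and run $\pi^*$ from the start, stopping before its cost would exceed $y$. The expected cost is at most $\mathbb E[\min(C,y)\mid V]=F(y)$.

Track the intersection $V'$ of its version space with $V$. By Theorem 1 and the greedy choice, each test $t'$ that it runs lowers $R(V')$ in conditional expectation by at most $\Delta(t'\mid V)\le c(t')R(V)/\gamma$. The total expected decrease is thus at most $F(y)R(V)/\gamma$. Whenever $C\le y$, the decrease is all of $R(V)$. $\blacksquare$

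**Proof of the upper bound in Theorem 2.** Put $\ell(V)=0$ if $V$ is terminal, and $\ell(V)=3+\frac34\log_2(I(V)/p_{\min})\ge3$ otherwise. With $u(y)=\Pr[C>y\mid V]$, define
$$M(V)=\int_0^\infty u,\qquad\Psi(V)=\int_0^\infty(u-u^{3/2}),\qquad\Phi=\ell M+144\Psi .$$
We have $0\le\Psi\le M$, and initially $M=c(\pi^*)$. So $\Phi$ is nonnegative and starts at no more than $(\frac34\log_2(1/p_{\min})+147)\,c(\pi^*)$. By induction on $|V|$, it suffices to show that the test $t$ selected at $V$ satisfies
$$\Phi(V)-\sum_xq_x\Phi(V_x)\ge c(t).\tag{A.4}$$

Let $u_x(y)=\Pr[C>y\mid V_x]$, so that $u=\sum_xq_xu_x$. Since $C$ is bounded, Lemma 6 shows that there is a least $y^*$ with $F(y^*)=\gamma$. Define the probability vector
$$\tilde q_x=\frac{q_x}\gamma\int_0^{y^*}u_x .$$
Then $q_xM(V_x)\ge\gamma\tilde q_x$. Also $\ell(V)-\ell(V_x)\ge\lambda(s_x)\ge0$, whether or not $V_x$ is terminal. Hence
$$\ell(V)M(V)-\sum_xq_x\ell(V_x)M(V_x)\ge\gamma\sum_x\tilde q_x\lambda(s_x).\tag{A.5}$$

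On $[0,y^*)$, Lemma 6 gives $u\ge1-F/\gamma>0$. Thus
$$\int_0^{y^*}\sqrt u\le\int_0^{y^*}\frac{F'}{\sqrt{1-F/\gamma}}=2\gamma .$$
By Cauchy–Schwarz,
$$\gamma\,\frac{(q_x-\tilde q_x)_+^2}{q_x}\le\frac{q_x}\gamma\Big(\int_0^{y^*}(u-u_x)_+\Big)^2\le2q_x\int_0^{y^*}\frac{(u-u_x)_+^2}{\sqrt u}.$$

The function $v^{3/2}$ is convex, and its second derivative is at least $\frac34u^{-1/2}$ on $(0,u]$. Expanding around $u$ gives
$$\sum_xq_xu_x^{3/2}-u^{3/2}\ge\frac38\sum_xq_x\frac{(u-u_x)_+^2}{\sqrt u}$$
for $y<y^*$. The left side is nonnegative for all $y$. Integrating, we obtain
$$\Psi(V)-\sum_xq_x\Psi(V_x)\ge\frac{3\gamma}{16}\sum_x\frac{(q_x-\tilde q_x)_+^2}{q_x}.\tag{A.6}$$

Add 144 times (A.6) to (A.5). By (3.1) and Lemma 5, the right side is at least $\gamma\Gamma(t)=c(t)$. This proves (A.4). $\blacksquare$

## B A Bad Example for EC² under Independent Noise

**Proof of Theorem 3.** The tests consist of a set $A$ of size $2m$, tests $y_1,\ldots,y_{n-2}$, and $N-(n-2+2m)$ others. The hypotheses, in order, are
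$$\emptyset,\ \{y_1\},\ \ldots,\ \{y_{n-2}\},\ A,$$
and the prior is uniform.

**A cheap policy.** By (2.2), $W$ maximizes $S_h$. The score of $\emptyset$ is 0, the singletons score $\pm1$, and $S_A$ is even. So $W=A$ exactly when more than $m$ tests in $A$ return 1. Otherwise $W$ is the first singleton whose test returns 1, or $\emptyset$ if there is none.

Every test returns 1 with conditional probability at least $\varepsilon$. Running $A$, and then $y_1,y_2,\ldots$ until a 1 appears, therefore costs at most $2m+1/\varepsilon$ in expectation.

**The outcomes are nearly independent.** The density of $X$ with respect to $P_0$ is proportional to $\sum_h\Lambda^{S_h(x)}$. This sum is at least $(n-2)/\Lambda$, and changing one coordinate changes it by at most $\Lambda^{2m}$. So, conditioned on any event determined by the other coordinates, $X_t=1$ with probability $\varepsilon+o(1)$. Here $o(1)$ refers to $n\to\infty$ with $m$ fixed. It is uniform in $N$, $t$ and the event.

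**The trap.** Call a state *trapped* if exactly $m$ tests of $A$ have been run and all returned 1. Observations outside $A$ are arbitrary. Let $G$ be the event that the other $m$ tests of $A$ return 0. In a trapped state $G=\{W\ne A\}$, and its conditional probability is $b=(1-\varepsilon)^m+o(1)$. As $0<b<1$, the state is not terminal.

Consider an unused test $t\notin A$. After normalizing the version space to mass 1, the edges between $G$ and its complement weigh $b(1-b)$. All other edges lie inside $G$ and weigh at most $b^2$ in total. So the random edge in (2.1) leaves $G$ with probability at least $1-b$. Given that it does, the three vectors in (2.1) are independent, and each is 1 at $t$ with probability $\varepsilon+o(1)$. Thus
$$\Gamma(t)\ge3\varepsilon(1-\varepsilon)(1-b)-o(1).$$

Now consider an unused test $t\in A$. Every vector in $G$ is 0 at $t$. An edge has at most one end outside $G$, and such an end is 1 at $t$ with probability $(\varepsilon+o(1))/(1-b)$. Thus
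$$\Gamma(t)\le1-(1-\varepsilon)\Big(1-\frac{\varepsilon}{1-b}\Big)+o(1).$$

At $b=0$, the main term of the first bound exceeds that of the second by $\varepsilon(1-2\varepsilon)>0$. Choose $m$ large, and then $n_0$ large. In every trapped state, EC² then strictly prefers each unused test outside $A$ to each unused test in $A$. Running a test outside $A$ leaves the state trapped. Hence, once trapped, EC² exhausts the $N-2m$ tests outside $A$.

**Entering the trap.** Suppose fewer than $m$ tests of $A$ have been run, and all returned 1. Then it is still undecided whether $W=A$. So EC² eventually runs another test of $A$, which returns 1 with probability at least $\varepsilon$. It therefore becomes trapped with probability at least $\varepsilon^m$. This proves (a).

For (b), start from the instance with $N+m$ tests. Delete $m$ tests of $A$, multiply the prior weight of $A$ by $\Lambda^m$, and renormalize. By (2.2), this is the same as conditioning on the deleted tests returning 1. The new instance starts in a trapped state, so EC² runs all $N-m$ tests outside $A$. The cheap policy still applies. $\blacksquare$

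## C A Bad Example for Both the Edge Cutting and Info-Gain Criteria

Here the hypotheses are $\emptyset$, listed first, and $n$ *rivals*. Each rival has $n^{-4}$ times the prior probability of $\emptyset$. This gives the last sentence of Theorem 4, since $W$ is at least as accurate as always guessing $\emptyset$. Each rival will contain at least $\sqrt n$ *private* tests, which lie in no other hypothesis. Implied constants depend only on $\varepsilon$.

For a rival $g$, put
$$L_g=n^{-4}\Lambda^{S_g(X)},\qquad E_g=\{L_g>1\},\qquad E=\bigcup_gE_g=\{W\ne\emptyset\}.$$
In a given state, let $\mathbb E_0$ denote expectation with the observed outcomes fixed and the others independent Bernoulli($\varepsilon$). For an unused test, $\mathbb E_0\Lambda^{2X_t-1}=1$. So $\mathbb E_0L_g$ is the current posterior odds of $g$ against $\emptyset$.

Call a state *calm* if $\sum_g\mathbb E_0L_g\le n^{-2}$ and no private test has been run. In a nonterminal state, define the weights
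$$w_g=\mathbb E_0[(1+L_g)\mathbf 1_{E_g}],\qquad\omega_g=\frac{w_g}{\sum_{g'}w_{g'}},\qquad\omega(t)=\sum_{g\ni t}\omega_g .$$
Let $\omega^*$ be the largest value of $\omega(t)$ over unused tests.

**Lemma 7.** *There is $\alpha=\alpha(\varepsilon)\in(0,1)$ such that, for large $n$, both $\pi_{EC}$ and $\pi_{IG}$ select a test with $\omega(t)\ge\alpha\omega^*$ in every calm nonterminal state.*

*Proof.* All probabilities are conditioned on the state. With respect to the law defining $\mathbb E_0$, the posterior density of $X$ is proportional to $1+\sum_gL_g$. Put $w=\mathbb E_0[(1+\sum_gL_g)\mathbf 1_E]$. Since $\sum_gL_g>1$ on $E$, we have $\Pr[E]\le w\le2n^{-2}$.

We first show that the rivals barely interact. For $g'\ne g$, write $L_{g'}=\xi L'$, where $\xi$ is the factor from the private tests of $g'$. Under $\mathbb E_0$, this factor is independent of $(L_g,L')$ and has mean 1. Moreover,
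$$\mathbb E_0\sqrt\xi\le\zeta:=\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)^{\sqrt n}.$$
Using $\min(L_g,L_{g'})\le\sqrt\xi\,\sqrt{L_gL'}\le\sqrt\xi\,(L_g+L')$, we get
$$\mathbb E_0[\min(L_g,L_{g'})\mathbf 1_{E_g}]\le\zeta\,\mathbb E_0[(L_g+L_{g'})\mathbf 1_{E_g}]\le\zeta w .$$

We also have the pointwise bound
$$\Big|\Big(1+\sum_{g'}L_{g'}\Big)\mathbf 1_{W=g}-(1+L_g)\mathbf 1_{E_g}\Big|\le2\sum_{g'\ne g}\min(L_g,L_{g'})\mathbf 1_{E_g}.$$
Indeed, if $W=g$, then $E_g$ holds and every $L_{g'}\le L_g$. If $E_g$ holds and another rival $g'$ wins, then $L_{g'}\ge L_g>1$.

Take expectations, sum over $g$ and normalize. The law of $(W,X)$ given $E$ is then within total variation distance $O(n^2\zeta)$ of the following mixture: choose $g$ with probability $\omega_g$, and draw $X$ with density $(1+L_g)\mathbf 1_{E_g}/w_g$.

In component $g$, an unused test outside $g$ is Bernoulli($\varepsilon$). The unused tests inside $g$ are exchangeable. As the current odds of $g$ are below 1, the event $E_g$ requires more than half of them to be 1. So each is 1 with the same probability $\theta_g>1/2$.

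*Edge cutting.* With probability $1-O(n^{-2})$, the random edge in (2.1) joins $E$ to its complement. The true vector and the end outside $E$ are each 1 at $t$ with probability $\varepsilon+O(n^{-2})$. Hence
$$\Gamma(t)=3\varepsilon(1-\varepsilon)+(1-2\varepsilon)\sum_{g\ni t}\omega_g(\theta_g-\varepsilon)+O(n^{-2}).$$

*Information gain.* Let $\mathrm{kl}$ denote binary relative entropy, and let $q=\Pr[X_t=1]=\varepsilon+O(n^{-2})$. The gain is
$$\sum_h\Pr[W=h]\;\mathrm{kl}\big(\Pr[X_t=1\mid W=h]\,\big\|\,q\big).$$
The term $h=\emptyset$ is $O(\Pr[E]^2)$. After division by $\Pr[E]$, each other term is a $\frac12$-Hölder function of the two numbers $\Pr[W=h,X_t=x\mid E]$, because $v\ln v$ is $\frac12$-Hölder on $[0,1]$. Since $\zeta$ is superpolynomially small, we may substitute the mixture. Replacing $q$ by $\varepsilon$ adds an error of $O(n^{-2})$ in total. So the gain divided by $\Pr[E]$ equals
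$$\sum_{g\ni t}\omega_g\,\mathrm{kl}(\theta_g\|\varepsilon)+O(n^{-2}).$$

Each policy therefore maximizes $\sum_{g\ni t}a_g\omega_g+O(n^{-2})$, with coefficients $a_g$ between positive constants $c_1$ and $c_2$. A private test of the heaviest rival shows that $\omega^*\ge1/n$. Thus $\alpha=c_1/(2c_2)$ works for large $n$. $\blacksquare$

**Proof of Theorem 4.** Fix an integer $b>3/\alpha$ and a large integer $K=K(\varepsilon)$, chosen below. For an integer $\rho\to\infty$, put
$$k=\lceil\ln\rho\rceil,\qquad r=\rho^2,\qquad z=Kkr .$$
The rivals $g_{ij}$ form a grid with $\rho$ *levels* $i$ and $b\rho k$ *columns* $j$. The columns are divided into *blocks* of size $b$. Thus $n=b\rho^2k$, and $\rho=\Theta(\sqrt{n/\log n})$.

There are four kinds of tests:

- *Shared* tests form nested sets $Z_1\subset\dots\subset Z_\rho$, with $|Z_i|=iz$.
- *Column* tests form a set $U_j$ of size $8r$ for each column $j$.
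- *Decoy* tests form a set $D_{iB}$ of size $8r$ for each level $i$ and block $B$.
- *Private* tests pad each rival to the size given next.

Put $\tau=4\log_\Lambda n$. For $j\in B$, the rival $g_{ij}$ consists of $Z_i\cup U_j\cup D_{iB}$ and enough private tests that
$$|g_{ij}|=\lceil\tau+2(1-\varepsilon)iz+4r\rceil .$$
For large $\rho$, it has at least $(1-2\varepsilon)z-12r\ge\sqrt n$ private tests. The total number of tests is $N=O(n\rho z)$.

For a rival $g$ at level $i$, the event $E_g$ holds exactly when $g$ contains fewer than $T_i=(|g|-\tau)/2$ zeros. Call $g$ *live* while fewer than $T_i$ zeros have been observed in it, and *dead* afterwards. Dead rivals have weight zero.

**Typical outcomes.** Call $X$ *typical* if the number of zeros in each $Z_i$ is within $r$ of $(1-\varepsilon)iz$, and every $U_j$ and $D_{iB}$ contains at least $4r$ zeros. If $\emptyset$ is true, Hoeffding's inequality bounds the probability that $X$ is not typical by
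$$2\rho\,e^{-2\rho/(Kk)}+2n\,e^{-\Omega(r)}=o(1/n).$$
For typical $X$,
$$r\le T_i-\#\{\text{zeros in }Z_i\}<3r+\tfrac12 .\tag{C.1}$$
So running $Z_i$ together with either $U_j$ or $D_{iB}$ kills $g_{ij}$. Killing it always takes at least $r$ of its tests outside $Z_i$. In particular, $W=\emptyset$ for typical $X$.

**A cheap policy.** Run all shared and column tests. If a rival is still live, run every remaining test. This gives
$$c(\pi^*)\le\rho z+8rb\rho k+N\cdot O(1/n)=O(\rho z).\tag{C.2}$$

**Separation of the levels.** Suppose that $X$ is typical and that only shared and decoy tests have been run. Let $g$ be a live rival at a level $i$ for which all of $Z_i$ has been run. It has $a=(1-2\varepsilon)iz+O(r)$ unused tests, and $a\le\rho^4$ for large $\rho$.

If all these tests return 1, then $E_g$ holds. By (C.1), every assignment to them that satisfies $E_g$ has at most $3r$ zeros, and gives $L_g\le\Lambda^{6r+1}$. Therefore
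$$\varepsilon^a\le w_g\le(a+1)^{3r}\cdot\varepsilon^a\Lambda^{3r}\cdot2\Lambda^{6r+1}.$$
Taking logarithms,
$$\ln w_g=-(1-2\varepsilon)\ln(1/\varepsilon)\,iKkr+O(kr),$$
where the implied constant does not depend on $K$. Choose $K$ so large that any two such rivals, $g$ at level $i$ and $g'$ at level $i'>i$, satisfy
$$w_{g'}\le2^{-(i'-i)}w_g .\tag{C.3}$$

**The greedy run.** Fix either policy. If $\emptyset$ is true, the total posterior odds of the rivals form a nonnegative martingale starting at $n^{-3}$. By the maximal inequality, they ever exceed $n^{-2}$ with probability at most $1/n$. So with probability $1-o(1)$, the vector $X$ is typical and these odds stay at most $n^{-2}$. We claim that on this event the policy runs only shared and decoy tests.

Suppose this has been so up to some nonterminal state. The state is calm, so Lemma 7 applies. By symmetry, the $b$ rivals with a common level $i$ and block $B$ have equal weights. If they are live, then $Z_i\cup D_{iB}$ contains an unused test, and it lies in all $b$ of them. Hence every rival has $\omega_g\le\omega^*/b$. A private test therefore has weight below $\alpha\omega^*$ and is not selected.

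Now take a column test $t\in U_j$. Let $i_0$ be the number of sets $Z_i$ that have been run completely. By (C.3),
$$\sum_{i\le i_0}\omega_{g_{ij}}\le2\omega^*/b .$$
If $i_0<\rho$, an unused test of $Z_{i_0+1}$ lies in every rival with level greater than $i_0$. Its weight is at least $b\sum_{i>i_0}\omega_{g_{ij}}$, so
$$\sum_{i>i_0}\omega_{g_{ij}}\le\omega^*/b .$$
Thus $\omega(t)\le3\omega^*/b<\alpha\omega^*$, and $t$ is not selected either. The claim follows by induction.

Since $W=\emptyset$, the policy cannot stop until every rival is dead. By (C.1) and the claim, it runs at least $r$ tests from each of the $\rho^2k$ disjoint sets $D_{iB}$. Its expected cost is therefore at least
$$(1-o(1))\,\rho^2kr=\Omega(\rho^2z).$$
Comparing with (C.2) gives a ratio of $\Omega(\rho)=\Omega(\sqrt{n/\log n})$. $\blacksquare$
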